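# A SHORT PROOF OF CONVERGENCE FOR THE DYKSTRA ALGORITHM WITH BREGMAN PROJECTIONS ONTO HALF-SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $f$ be a Bregman function with zone $S$, and let $C$ be a finite intersection of closed half-spaces of $\mathbf{R}^n$ which meets $\overline S$. Suppose that $f$ is strongly zone consistent with respect to the bounding hyperplanes. Censor and Reich proved, under one further condition on the starting point $r\in S$, that every sequence generated by their Dykstra-type algorithm converges to the Bregman projection of $r$ onto $C$. We give a short, self-contained proof which does not need that condition. It consists of a telescoping identity and a reflection, and uses neither multipliers nor a convergence theorem for another method.

**Keywords**. Best approximation, Bregman function, Bregman projection, Dykstra's algorithm, polyhedral constraints.

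**2020 Mathematics Subject Classification**. 47N10, 65K05, 90C25.

## 1. INTRODUCTION

Dykstra's algorithm approximates the point of an intersection of closed convex sets which is nearest to a given point. It visits the sets cyclically and stores one correction vector for each of them. Dykstra [10] introduced it for cones, and Boyle and Dykstra [2] proved its convergence for closed convex sets in Hilbert space. For half-spaces it is the method of Hildreth [12], and its rate of convergence in that case was studied by Deutsch and Hundal [9]. Censor and Reich [7] replaced the orthogonal projections by Bregman projections. Their main result, [7, Theorem 3.1], establishes convergence for half-spaces. They reduce the algorithm to the primal-dual method of Bregman [3] and then quote the convergence theorem for that method ([3], Censor and Lent [6], Censor and Zenios [8]).

Bregman, Censor and Reich [4] extended the primal-dual analysis to nonlinear constraints. Broader theories of dual coordinate ascent are due to Tseng and Bertsekas [17], Tseng [16] and Kiwiel [13]. Bauschke and Lewis [1] carried the Boyle–Dykstra argument over to Bregman projections onto closed convex sets; see Pinto [14] and Pinto and Pischke [15] for quantitative versions of these two arguments. The Bauschke–Lewis argument estimates the growth of the correction vectors. It requires a co-finite Legendre function with a positive definite Hessian, and a feasible point in the interior of the domain. The theorem of Censor and Reich assumes neither, so that argument does not prove it.

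Written out in full, the proof of their theorem through [3], [6], [8] involves:

the formula for the Bregman projection onto a hyperplane, with lemmas on the sign and monotonicity of its parameter; (1.1)

the identification of Dykstra's step with Bregman's truncated primal-dual step; (1.2)

an analysis of the truncation, showing that the multipliers stay nonnegative and the Lagrangian increases; (1.3)

and

a further analysis, showing that cluster points are feasible and satisfy complementary slackness in the limit. (1.4)

In this note we prove the theorem directly from the definitions. Items (1.1) and (1.2) are not needed at all. Item (1.3) gives way to the remark that an affine function with zero gradient is constant. Feasibility in (1.4) is immediate, and complementary slackness is replaced by one observation: *if a point $x$ of a half-space is close enough to a fixed point $\bar x$ of it, then the reflection $2x-\bar x$ also lies in the half-space.* This makes the correction terms exactly zero at a cluster point, so their size never has to be estimated.

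The ingredients have precedents. The overall pattern (a monotone quantity, vanishing steps, a cluster point) is that of Bregman [3] and Censor and Lent [6], and the sum $\sum_{j\le\nu}\delta_j$ below is the value of their Lagrangian. Identity (3.4) is that of Boyle and Dykstra [2], in the Bregman form used in [1]. The reflection expresses the familiar fact that a polyhedron is locally a cone; it takes the place of the eventual vanishing of the multipliers of inactive constraints in [6] and [9]. Our contribution is the short proof obtained by combining the identity with the reflection.

Section 2 states the algorithm and Section 3 contains the proof. In Section 4 we note that the same proof covers arbitrary polyhedra, provided the iterates stay in the zone. The definitions are collected in an Appendix.

## 2. THE ALGORITHMIC SCHEME

Let $f\in\mathcal B(S)$ be a Bregman function with zone $S$ and distance $D_f$, and let $r\in S$. Let $C_1,\dots,C_m\subseteq\mathbf R^n$ be closed convex sets whose intersection $C$ meets $\overline S$. The problem is

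$$\min\{D_f(u,r)\mid u\in C\cap\overline S\}. \tag{2.1}$$

It has at most one solution, since $D_f(\cdot,r)$ is strictly convex on $\overline S$. We index the sets periodically, so that $C_{\nu+m}=C_\nu$ for every integer $\nu$.

**Algorithm 2.1**

**Initialization:** *Put $x^0\triangleq r$ and $p^\nu\triangleq0$ for $1-m\le\nu\le0$.*

**Iterative step:** *For $\nu\ge1$, take $z^\nu\in S$ with*

$$\nabla f(z^\nu)=\nabla f(x^{\nu-1})+p^{\nu-m}, \tag{2.2}$$

*and put*

$$x^\nu\triangleq P^f_{C_\nu}(z^\nu),\qquad p^\nu\triangleq\nabla f(z^\nu)-\nabla f(x^\nu). \tag{2.3}$$

This is Algorithm 2.1 of [7] with a single index. For $\nu=(k-1)m+i$, the vectors $x^\nu$, $z^\nu$ and $p^\nu$ are written there as $x^{(k)}_{(i)}$, $z^{(k)}_{(i)}$ and $\nabla f(y^{(k)}_{(i)})$. In particular, the sequence $\{x^{(k)}\}$ of [7] is our $\{x^{km}\}$. As in [7], the results concern sequences which the algorithm generates, so the solvability of (2.2) is presupposed. Eliminating $z^\nu$ gives

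$$\nabla f(x^\nu)+p^\nu=\nabla f(x^{\nu-1})+p^{\nu-m}. \tag{2.4}$$

## 3. CONVERGENCE IN THE CASE OF HALF-SPACES

The following is [7, Theorem 3.1], without its hypothesis that $-\nabla f(r)$ be a nonnegative combination of the vectors $a^{(i)}$. That hypothesis corresponds to the initialization of Bregman's method, which we do not use.

**Theorem 3.1** *Let $f\in\mathcal B(S)$ and $r\in S$. For $i=1,\dots,m$, let $C_i\triangleq\{u\in\mathbf R^n\mid\langle a^{(i)},u\rangle\le\alpha_i\}$, where $a^{(i)}\ne0$, and let $H_i$ be its bounding hyperplane. Assume that $C\cap\overline S\neq\emptyset$ and that $f$ is strongly zone consistent with respect to every $H_i$. Then every sequence $\{x^\nu\}$ generated by Algorithm 2.1, and in particular $\{x^{km}\}$, converges to the solution of (2.1).*

**Proof.** We construct a number which bounds the objective of (2.1) from below and is attained at every cluster point. Roman numerals refer to Definition A.1.

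**Step 1: One projection.** First, $x^\nu\in S$. This is clear if $z^\nu\in C_\nu$, for then $x^\nu=z^\nu$. Otherwise $x^\nu$ lies on $H_\nu$: if it did not, a short move towards $z^\nu$ would stay in $C_\nu\cap\overline S$ and, by convexity, decrease $D_f(\cdot,z^\nu)$. Thus $x^\nu=P^f_{H_\nu}(z^\nu)$, which is in $S$ by zone consistency.

Define the affine functions $h_\nu(u)\triangleq\langle p^\nu,x^\nu-u\rangle$ for $\nu\ge1$, and $h_\nu\triangleq0$ for $\nu\le0$. For $\nu\ge1$, the number $h_\nu(u)$ is the derivative of $D_f(\cdot,z^\nu)$ at $x^\nu$ in the direction $u-x^\nu$. Since $x^\nu$ minimizes this function over $C_\nu\cap\overline S$ and lies in the open set $S$, we have

$$h_\nu(u)\ge0\qquad\text{for all }u\in C_\nu. \tag{3.1}$$

**Step 2: The identity.** For $u\in\overline S$ and $\nu\ge0$, put

$$E_\nu(u)\triangleq D_f(u,x^\nu)+h_\nu(u)+h_{\nu-1}(u)+\dots+h_{\nu-m+1}(u). \tag{3.2}$$

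In the difference

$$E_{\nu-1}(u)-E_\nu(u)=D_f(u,x^{\nu-1})-D_f(u,x^\nu)+h_{\nu-m}(u)-h_\nu(u)$$

the terms $f(u)$ cancel. What remains is affine in $u$, with gradient $\nabla f(x^\nu)-\nabla f(x^{\nu-1})+p^\nu-p^{\nu-m}$, which is zero by (2.4). The difference is therefore a constant $\delta_\nu$. Evaluating it at $u=x^\nu\in C_\nu=C_{\nu-m}$ and using (3.1), we find

$$\delta_\nu=D_f(x^\nu,x^{\nu-1})+h_{\nu-m}(x^\nu)\ge D_f(x^\nu,x^{\nu-1})\ge0. \tag{3.3}$$

Since $E_0=D_f(\cdot,r)$, summation yields

$$D_f(u,r)=E_\nu(u)+\delta_1+\dots+\delta_\nu\qquad\text{for all }u\in\overline S. \tag{3.4}$$

If $c\in C\cap\overline S$, then $E_\nu(c)\ge D_f(c,x^\nu)\ge0$ by (3.1). Hence (3.4) gives

$$D_f(c,x^\nu)\le D_f(c,r)\qquad\text{and}\qquad\sigma\triangleq\sum_{\nu=1}^\infty\delta_\nu\le D_f(c,r). \tag{3.5}$$

So $\{x^\nu\}$ is bounded, by (iv), and $D_f(x^\nu,x^{\nu-1})\to0$, by (3.3).

**Step 3: The reflection.** Let $\bar x$ be the limit of a subsequence $\{x^{km}\}_{k\in K}$. Applying (vi) $m$ times in succession, we obtain

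$$\lim_{k\in K}x^{km+i}=\bar x,\qquad i=1,\dots,m. \tag{3.6}$$

As $x^{km+i}\in C_i\cap S$, it follows that $\bar x\in C\cap\overline S$. We claim that, for each $i$ and all large $k\in K$,

$$w\triangleq2x^{km+i}-\bar x\in C_i. \tag{3.7}$$

If $\langle a^{(i)},\bar x\rangle<\alpha_i$, this holds because $w$ tends to $\bar x$. If $\langle a^{(i)},\bar x\rangle=\alpha_i$, it holds because $\langle a^{(i)},w\rangle\le2\alpha_i-\alpha_i$.

The affine function $h_{km+i}$ is thus nonnegative at both $\bar x$ and $w$, and it vanishes at their midpoint $x^{km+i}$. Therefore $h_{km+i}(\bar x)=0$. With $u=\bar x$ and $\nu=km+m$, identity (3.4) now reads

$$D_f(\bar x,r)=D_f(\bar x,x^{km+m})+\delta_1+\dots+\delta_{km+m}.$$

Letting $k\to\infty$ in $K$ and using (v), we get $D_f(\bar x,r)=\sigma$. By (3.5), $\bar x$ solves (2.1).

The bounded sequence $\{x^{km}\}$ consequently has the unique solution of (2.1) as its only cluster point, and so converges to it. By (3.6), now with $K=\mathbf N$, the whole sequence $\{x^\nu\}$ has the same limit. ∎

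## 4. THE CASE OF GENERAL POLYHEDRA

By a polyhedron we mean a finite intersection of closed half-spaces. This includes hyperplanes, as well as the interval constraints $\beta_i\le\langle a^{(i)},u\rangle\le\alpha_i$ treated by Herman and Lent [11] and in [6]. No new argument is required for such sets.

**Theorem 4.1** *Let $f\in\mathcal B(S)$ and $r\in S$, and let $C_1,\dots,C_m$ be polyhedra with $C\cap\overline S\ne\emptyset$. Then every sequence $\{x^\nu\}\subseteq S$ generated by Algorithm 2.1 converges to the solution of (2.1).*

**Proof.** The form of the sets was used twice in Section 3. It gave $x^\nu\in S$, which is now assumed. It also gave (3.7), which now follows by applying the same argument to each of the finitely many half-spaces defining $C_i$. ∎

Even under the hypotheses of Theorem 3.1, the limit may lie on the boundary of the zone and the vectors $p^\nu$ may be unbounded. To see this, take the Bregman function $f(u)=\sum_{j=1}^2(u_j\log u_j-u_j)$ with zone $S=\operatorname{int}\mathbf R^2_+$ (see [5]), and let

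$$r=(1,1),\qquad C_1=\{u\mid u_1+u_2\le1\},\qquad C_2=\{u\mid u_2\ge1\}.$$

Here $\nabla f$ maps $S$ onto $\mathbf R^2$, so (2.2) is always solvable. For $\beta>0$, projection onto the line $u_1+u_2=\beta$ rescales a point of $S$, and projection onto the line $u_2=\beta$ resets its second coordinate. Hence strong zone consistency holds.

Since $C\cap\overline S=\{(0,1)\}$, Theorem 3.1 gives $x^\nu\to(0,1)$, so $\{\nabla f(x^\nu)\}$ is unbounded. By (2.4), $\nabla f(x^\nu)+p^\nu+p^{\nu-1}=\nabla f(r)$, and therefore $\{p^\nu\}$ is unbounded too. In this example (3.6) alone would not show that $\langle p^{km+i},x^{km+i}-\bar x\rangle$ tends to zero. The reflection shows that it is eventually equal to zero.

## APPENDIX: BREGMAN FUNCTIONS, DISTANCES AND PROJECTIONS

The definitions below go back to [3] and [6], and the conditions are numbered as in [7]. Let $S\subseteq\mathbf R^n$ be nonempty, open and convex. For a real function $f$ on $\overline S$ which is differentiable on $S$, write

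$$D_f(u,z)\triangleq f(u)-f(z)-\langle\nabla f(z),u-z\rangle,\qquad u\in\overline S,\ z\in S. \tag{A.1}$$

**Definition A.1** *We call $f$ a Bregman function with zone $S$, and write $f\in\mathcal B(S)$, when:*

*(i) $\nabla f$ is continuous on $S$;*

*(ii) $f$ is strictly convex on $\overline S$;*

*(iii) $f$ is continuous on $\overline S$;*

*(iv) the functions $D_f(\cdot,z)$ on $\overline S$ and $D_f(u,\cdot)$ on $S$ have bounded sublevel sets, for all $z\in S$ and $u\in\overline S$;*

*(v) $D_f(z^*,z^k)\to0$ whenever points $z^k\in S$ converge to $z^*$;*

*(vi) a bounded sequence $\{u^k\}\subseteq\overline S$ converges to $z^*$ whenever $D_f(u^k,z^k)\to0$ for some points $z^k\in S$ converging to $z^*$.*

By (ii), $D_f(u,z)$ is positive for $u\ne z$, and it is zero for $u=z$.

**Definition A.2** *Let $z\in S$, and let $\Omega$ be a closed convex set which meets $\overline S$. The Bregman projection $P^f_\Omega(z)$ is the minimizer of $D_f(\cdot,z)$ over $\Omega\cap\overline S$.*

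The minimizer exists by (iii) and (iv), and it is unique by (ii).

**Definition A.3** *The function $f$ is strongly zone consistent with respect to a hyperplane $H$ if, for every $z\in S$, the projections of $z$ onto $H$ and onto each parallel hyperplane between $z$ and $H$ belong to $S$.*

The proof of Theorem 3.1 uses this property only for the projection onto $H$ itself.
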